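# Hitting Times of Arbitrary Sets for the Independence Metropolis Sampler

Claude

*Autonomous unpublished manuscript*

We study the time that the Independence Metropolis Sampler (IMS) needs to reach a given set. Maciuca and Zhu computed and bounded its mean on finite spaces, for single states and for blocks of states that are consecutive in the order of their probability ratios. We remove both restrictions. For every measurable set of a general state space, we express the reciprocal of the mean first hitting time as an explicit series with nonnegative terms. We then find the best possible lower and upper bounds in terms of four numbers: the target mass of the set, its proposal mass, the overlap of the two distributions on the set, and their total variation distance. These bounds improve the earlier ones even for single states. We also compute the generating function of the hitting time, and show that its distribution is geometric up to an error no larger than the rejection rate. No spectral gap is assumed.

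Keywords: First Hitting Time, Geometric Approximation, Independence Metropolis Sampler, Renewal Sequence, Total Variation.

## 1 Introduction

The IMS simulates a target probability $p$ by accepting or rejecting independent draws from a proposal probability $q$. Its behavior is governed by the ratio $w=dq/dp$.

The convergence of the IMS is well understood. Liu [10] diagonalized its kernel on finite spaces, and Smith and Tierney [15] obtained its multi-step transition probabilities. Mengersen and Tweedie [12] showed that convergence is geometric exactly when $w$ is essentially bounded away from zero. Exact rates were given by Wang [16] and by Brown and Jones [2]. The non-geometric case was treated by Roberts and Rosenthal [14] and by Deligiannidis et al. [6].

Less is known about the first hitting time (f.h.t), which is the relevant quantity when the sampler is used for search. Aldous and Brown [1] gave general estimates for reversible chains in terms of the relaxation time, which is infinite for the IMS when $\operatorname{ess\,inf}w=0$. Choi and Huang [4] compared the hitting times of different Metropolis-type chains. The most precise result we know for the IMS is the main theorem of Maciuca and Zhu [11]. On a finite space, for the chain started from $q$, it states that

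$$E[\tau(i)]=\frac1{p_i(1-\lambda_i)},\qquad \frac1{\min\{p_i,q_i\}}\le E[\tau(i)]\le\frac{1}{\min\{p_i,q_i\}\,(1-\|p-q\|_{TV})},\tag{1.1}$$

where the $\lambda_i$ are Liu's eigenvalues. They extended (1.1) to sets of states that are consecutive in the order of $w$, since such a set can be merged into one state. A general set cannot be merged in this way, and we shall see that the upper bound in (1.1) can then fail by an arbitrarily large factor.

*Example:* The motivating example of [11] is a pair of slightly shifted Gaussians, say $p=N(0,1)$ and $q=N(0.1,1)$. The chain has no spectral gap, and (1.1) does not apply because the space is continuous. Here $\|p-q\|_{TV}<0.04$, and our results give, for every Borel set $A$ of positive measure,

$$0.96\le E[\tau(A)]\int_A\min\{p(x),q(x)\}\,dx\le1.042 .$$

To describe the results, put $\delta=\|p-q\|_{TV}$, $\rho=1-\delta$ and

$$m=\int_A\min\{1,w\}\,dp,\qquad \alpha=p(A)-m,\qquad\beta=q(A)-m.\tag{1.2}$$

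- In Section 2 we show that the tail probabilities of $\tau(A)$ have a renewal structure. In Section 3.1 we derive an integral equation that replaces the eigenanalysis.

- The main result, Theorem 3.3, gives an exact formula for $E[\tau(A)]$ for every set $A$. The formula in (1.1) is the case in which only the first term of our series is nonzero.

- The same theorem gives the bounds
$$\frac1\Gamma\le E[\tau(A)]\le\frac{(1-\alpha)(1-\beta)}{m\rho},$$
where
$$\Gamma=\min\Big\{m+\frac{\alpha\beta}{\delta},\ \ \frac{m\,(\rho+\max\{\alpha,\beta\})}{\rho},\ \ (m+\max\{\alpha,\beta\})(\rho+\min\{\alpha,\beta\})\Big\}\tag{1.3}$$
and $\alpha\beta/\delta$ is read as $0$ if $\delta=0$. Both bounds are optimal for every possible value of $(m,\alpha,\beta,\delta)$. In particular,
$$\frac{1-\delta}{m}\le E[\tau(A)]\le\frac1{m(1-\delta)}.$$

- In Section 3.5 we find the generating function of $\tau(A)$ and prove that
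$$\sup_{n\ge0}\Big|P(\tau(A)>n)-\Big(1-\frac1{E[\tau(A)]}\Big)^n\Big|\le R\le2\delta,$$
where $R$ is the stationary rejection rate. An approximation of this kind was observed numerically in [11, Section 3.5], where its error was left unquantified.

## 2 F.h.t of sets in general spaces

Let $p$ and $q$ be probabilities on a measurable space $\Omega$, with $dq=w\,dp$ and $0<w<\infty$. Throughout, $A$ is a measurable set with $0<p(A)<1$, and $B=\Omega\setminus A$.

Let $Y_1,Y_2,\dots$ have law $q$ and let $U_1,U_2,\dots$ be uniform on $(0,1)$, all independent. From the state $x$, the IMS moves to $Y_n$ if $U_nw(Y_n)\le w(x)$, and otherwise stays at $x$. This chain leaves $p$ invariant. As in [11], we take $X_1=Y_1$, so that the initial draw from $q$ counts as one step, and we set
$$\tau=\tau(A)=\min\{n\ge1:X_n\in A\}.$$
The acceptance rule depends on the current state only through its ratio, which suggests the following definition.

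**Definition 2.1** *The chain started at* level *$s\in(0,\infty]$ accepts $Y_n$ when $U_nw(Y_n)$ does not exceed its current level, and its level then becomes $w(Y_n)$. We denote by $\sigma_s$ the first step at which it accepts a proposal lying in $A$.*

Thus $\sigma_\infty=\tau$, and for $x\in B$ the f.h.t of $A$ from $x$ is $\sigma_{w(x)}$. At level $s$, a proposal is made in $dy$ and accepted with probability $\min\{s,w(y)\}\,p(dy)$. Define

$$a(s)=\int\min\{s,w\}\,dp,\qquad \mu(dx)=a(w(x))\,p(dx).$$

The acceptance probability $a$ is concave, nondecreasing and positive on $(0,\infty)$. It satisfies $a(0+)=0$, $a(1)=\rho$ and $a(\infty)=1$. By Fubini's theorem, $\mu(A)$ is the probability that a stationary chain accepts a proposal in $A$ at a given step. In particular, $R=1-\mu(\Omega)$.

The kernel restricted to $B$ acts by

$$\mathbf K_Bf(x)=\int_B\min\{w(x),w(y)\}f(y)\,p(dy)+\big(1-a(w(x))\big)f(x),\qquad x\in B.\tag{2.1}$$

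Summing the tail probabilities of $\tau$ gives

$$E[\tau]=1+\sum_{n\ge0}\int_B\mathbf K_B^n\mathbf 1\,dq.\tag{2.2}$$

We need a known monotonicity property. It underlies the perfect sampler of Corcoran and Tweedie [5]; see also [6, 10, 14] for the coupling.

**Lemma 2.1** *Let two chains, started at levels $s\le s'$, use the same variables $(Y_n,U_n)$. Then their levels stay in this order, and every proposal accepted by the lower chain is accepted by the upper one. In particular, $\sigma_s\ge\sigma_{s'}$.*

*Proof:* It suffices to consider one step. Put $T=U_1w(Y_1)$. If $T\le s$, both chains accept, and if $T>s'$, neither does. If $s<T\le s'$, only the upper chain accepts, and its new level is $w(Y_1)\ge T>s$. □

Let $X^*$ be a stationary chain, with $X_0^*\sim p$ independent of the variables $(Y_n,U_n)$ and driven by them. Write
$$u_n=P(\tau>n),\qquad u_n^*=P(\sigma_{w(X_0^*)}>n).$$
Lemma 2.1 allows us to apply the classical decomposition for recurrent events (Feller [7, Chapter XIII]) backwards in time.

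**Proposition 2.2** *We have $E[\tau]\le1/\mu(A)<\infty$. Moreover, the numbers $v_n=\sum_{k\ge n}u_k/E[\tau]$ satisfy*
$$u_n\le v_n\le u_n^*,\qquad \forall n\ge0.$$

*Proof:* For $0\le j\le n$, start a chain at level $\infty$ and feed it the proposals $j+1,\dots,n$. Let $F(j,n)$ be the event that it accepts no proposal in $A$. Then $P(F(j,n))=u_{n-j}$, and $F(n,n)$ is certain. For $i\le j\le n$,

$$F(i,n)\cap F(j,n)=F(i,j)\cap F(j,n).\tag{2.3}$$

One inclusion holds because $F(i,n)\subset F(i,j)$. The other holds by Lemma 2.1: after time $j$, the chain started at time $i$ accepts only proposals that the chain started at time $j$ accepts. The two events on the right of (2.3) are independent, so $u_{k+n}\ge u_ku_n$.

Let $d_j$ be the probability that none of $F(0,j),\dots,F(j-1,j)$ occurs, with $d_0=1$. By shift invariance, $d_j$ decreases to a limit $d$. If $X^*$ accepts $Y_j$ and $Y_j\in A$, then by Lemma 2.1 none of these events occurs. Hence $d\ge\mu(A)>0$.

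Fix $M$, and let $L$ be the least $j\le M$ for which $F(j,M)$ occurs. By (2.3) and independence, $P(L=j)=d_ju_{M-j}$. Therefore
$$\sum_{k=0}^Mu_kd_{M-k}=1.$$
It follows that $E[\tau]=\sum_ku_k\le1/d\le 1/\mu(A)$. Dominated convergence then gives $E[\tau]=1/d$.

Summing $u_{k+n}\ge u_ku_n$ over $k$ shows that $v_n\ge u_n$. Finally, if $L\le M-n$, then by Lemma 2.1 the chain $X^*$ accepts no proposal in $A$ at the steps $M-n+1,\dots,M$. By stationarity, this last event has probability $u_n^*$. Thus $d\sum_{k=n}^Mu_k\le u^*_n$, and we let $M\to\infty$. □

## 3 Hitting time analysis for arbitrary sets

The main theorem rests on an integral equation in the level $s$ and on an extremal problem in four variables. We treat these first.

### 3.1 An integral equation

We carry a parameter $z\in(0,1]$, which will give the distribution of $\tau$ along with its mean. Put

$$a_z=1-z+za,\qquad\mu_z(dx)=z\,a_z(w(x))\,p(dx),\qquad g_z(s,t)=\begin{cases}\displaystyle\int_s^t\frac{du}{a_z(u)^2},&s<t,\\[2mm]0,&s\ge t.\end{cases}$$

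For $z=1$ we have $a_1=a$ and $\mu_1=\mu$, and we write $g=g_1$. A concave function lies above its chords, so

$$g(s,t)\le\frac{t-s}{a(s)a(t)},\qquad 0<s\le t<\infty,\tag{3.1}$$

with equality if $a$ is affine on $[s,t]$. Finally, define

$$V_zf(s)=\int_Ag_z(s,w(y))\,f(w(y))\,\mu_z(dy),\qquad H_z(s)=\sum_{n\ge0}z^nP(\sigma_s>n).$$

The next proof uses a Wronskian identity and successive substitution, a standard method for one-dimensional diffusions [8]. It applies here because the kernel $\min\{s,t\}$ is a Green's function for the second derivative.

**Proposition 3.1** *For $0<z\le1$ and $0<s<\infty$,*
$$H_z(s)=H_z(\infty)\sum_{k\ge0}V_z^k\mathbf 1(s).\tag{3.2}$$
*Moreover, $\int_AH_1(w)\,d\mu=1$, and $H_z(0+)=1/(1-z)$ for $z<1$.*

*Proof:* Write $H=H_z$ and $G=a_zH$. By Lemma 2.1, $H$ is nonincreasing. From level $s$, the first acceptance occurs at a geometric time with parameter $a(s)$, independent of the accepted point. Conditioning on this time and point gives

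$$G(s)=1+z\int_B\min\{s,w\}\,H(w)\,dp,\qquad0<s\le\infty.\tag{3.3}$$

By Proposition 2.2, $G(\infty)=H(\infty)\le E[\tau]<\infty$. Hence $G$ is bounded, concave and nondecreasing, with $G(0+)=1$ and $G(s)\to H(\infty)$ as $s\to\infty$. It follows that $H$ is locally Lipschitz on $(0,\infty)$, that $H(s)\to H(\infty)$, and that $H(0+)=1/(1-z)$ if $z<1$.

For $z=1$, put $s=w(x)$ in (3.3) and integrate against $p(dx)$. This gives $\int G(w)\,dp=1+\int_BG(w)\,dp$. Hence $\int_AH_1(w)\,d\mu=1$, which is Kac's return time formula [9] for the IMS.

Now fix $s\in(0,\infty)$ and let $C=\{w>s\}$. With primes denoting right derivatives,

$$a_z'(s)=zp(C),\qquad a_z(s)-sa_z'(s)=1-z+zq(\Omega\setminus C),$$
$$G'(s)=z\int_{B\cap C}H(w)\,dp,\qquad G(s)-sG'(s)=1+z\int_{B\setminus C}H(w)\,dq.$$

We also have

$$z\int_C\min\{w(x),w(y)\}\,p(dx)=\begin{cases}w(y)\,a_z'(s),&y\notin C,\\ a_z(w(y))-\big(a_z(s)-sa_z'(s)\big),&y\in C.\end{cases}$$

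Evaluate (3.3) at $w(x)$ and integrate over $C$ against $z\,p(dx)$. The identities above give

$$z\int_CG(w)\,dp=a_z'(s)\big(G(s)-sG'(s)\big)+z\int_{B\cap C}G(w)\,dp-\big(a_z(s)-sa_z'(s)\big)G'(s).$$

All terms are finite, so this rearranges to

$$\int_{A\cap\{w>s\}}H(w)\,d\mu_z=a_z'(s)G(s)-a_z(s)G'(s)=-a_z(s)^2H'(s).$$

Dividing by $a_z^2$ and integrating from $s$ to $\infty$, we obtain $H=H(\infty)+V_zH$. By iteration,

$$H=H(\infty)\sum_{k<n}V_z^k\mathbf 1+V_z^nH.$$

All terms are nonnegative and $H(\infty)\ge1$, so the series in (3.2) converges. The quantity $V_z^nH(s)$ involves $H$ only at levels above $s$. Hence $V_z^nH(s)\le H(s)\,V_z^n\mathbf 1(s)\to0$, which proves (3.2). □

### 3.2 An extremal problem

The numbers defined in (1.2) satisfy

$$0\le\delta<1,\qquad0<m<\rho,\qquad0\le\alpha,\beta\le\delta.\tag{3.4}$$

The corresponding numbers for the set $B$ are
$$\bar m=\rho-m,\qquad\bar\alpha=\delta-\alpha,\qquad\bar\beta=\delta-\beta.$$
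We shall often use the identities $\rho+\alpha+\bar\alpha=\rho+\beta+\bar\beta=1$.

**Lemma 3.2** *Assume (3.4) with $\delta>0$. For nonnegative $(\xi,\eta,\xi',\eta')$ with $\xi+\xi'=m$ and $\eta+\eta'\le\bar m$, let*
$$\Lambda=m(\rho+\alpha)(\rho+\beta)+(\rho+\beta)\min\{\bar\alpha\xi,\alpha\eta\}+(\rho+\alpha)\min\{\bar\beta\xi',\beta\eta'\}.$$
*Then the maximum of $\Lambda$ is $\rho\Gamma$, and it is attained at a point where*
$$\alpha\eta\le\bar\alpha\xi,\qquad\beta\eta'\le\bar\beta\xi'.\tag{3.5}$$

*Proof:* By symmetry, assume $\alpha\ge\beta$. Taking the first entry of each minimum gives

$$\Lambda\le(\rho+\beta)\xi+(\rho+\alpha)\xi'\le m(\rho+\alpha).\tag{3.6}$$

Taking the second entries and using $(\rho+\alpha)\beta\le(\rho+\beta)\alpha$ gives

$$\Lambda\le(\rho+\beta)\big(m(\rho+\alpha)+\alpha\bar m\big)=\rho(m+\alpha)(\rho+\beta).\tag{3.7}$$

Next, $\rho+\beta=\rho\bar\beta/\delta+\beta/\delta$. A minimum is at most a weighted average, so
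$$(\rho+\beta)\min\{\bar\alpha\xi,\alpha\eta\}\le(\rho\bar\alpha\bar\beta\xi+\alpha\beta\eta)/\delta.$$
Adding the symmetric inequality for $(\xi',\eta')$, we get

$$\Lambda\le m(\rho+\alpha)(\rho+\beta)+\frac{\rho\bar\alpha\bar\beta m+\alpha\beta\bar m}{\delta}=\rho\Big(m+\frac{\alpha\beta}\delta\Big).\tag{3.8}$$

The last equality follows from $\bar\alpha\bar\beta/\delta=\delta-\alpha-\beta+\alpha\beta/\delta$. Thus $\Lambda\le\rho\Gamma$. It remains to give a feasible point that satisfies (3.5) and attains one of the three bounds.

*Case I:* $m/\rho\le\beta/\delta$, that is, $\bar\beta m\le\beta\bar m$. Then $\beta>0$, and the point $(0,0,m,\bar\beta m/\beta)$ gives equality in (3.6).

*Case II:* $m/\rho\ge\alpha/\delta$, that is, $\alpha\bar m\le\bar\alpha m$. The point $(m,\bar m,0,0)$ gives equality in (3.7).

*Case III:* $m/\rho=(t\alpha+(1-t)\beta)/\delta$ for some $t\in(0,1)$. Take the point
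$$\frac\rho\delta\big(t\alpha,\ t\bar\alpha,\ (1-t)\beta,\ (1-t)\bar\beta\big).$$
Then $\eta+\eta'=\bar m$ and both relations in (3.5) are equalities, so equality holds in (3.8). □

### 3.3 Main Result

**Theorem 3.3** *Let the IMS with target $p$ and proposal $q$ start from $q$, and let $A$ be any measurable set with $0<p(A)<1$. Then:*

*i) The mean f.h.t is given by*
$$\frac1{E[\tau(A)]}=\mu(A)+\sum_{k\ge2}\int_{A^k}\prod_{j=1}^{k-1}g\big(w(x_j),w(x_{j+1})\big)\,\mu(dx_1)\cdots\mu(dx_k).$$

*ii) With the notation of (1.2) and (1.3),*
$$\frac1\Gamma\le E[\tau(A)]\le\frac{(1-\alpha)(1-\beta)}{m\rho}.$$

*iii) For every $(m,\alpha,\beta,\delta)$ satisfying (3.4), the bounds in ii) are the infimum and the supremum of $E[\tau(A)]$ over all $(p,q,A)$ with these parameters. Spaces with at most five states suffice.*

*Proof: i)* Take $z=1$ in (3.2), so that $H_1(\infty)=E[\tau]$. Put $s=w(x_1)$ and integrate over $A$ against $\mu(dx_1)$. By Proposition 3.1 the left side becomes $1$, which proves the formula.

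Since $g(s,t)=0$ for $s\ge t$, only strictly increasing sequences of levels contribute to the series. In particular, $E[\tau(A)]=1/\mu(A)$ when $A$ is a single state.

*ii) The upper bound.* We compare with an IMS on the space $B\cup\{*\}$. Its target is obtained from $p|_B$ by adding mass $m$ at $*$ and dividing by $1-\alpha$. Its proposal is obtained from $q|_B$ by adding mass $m$ at $*$ and dividing by $1-\beta$. We mark the quantities of this chain with a tilde.

Up to a common factor, the new ratios are $w$ on $B$ and $1$ at $*$. So the new chain accepts proposals in $B$, from any $x\in B$, with $1/(1-\beta)$ times the original probabilities. It moves from $x$ to $*$ with probability $m\min\{w(x),1\}/(1-\beta)$.

For the original chain, the inequality $\min\{s,w\}\ge\min\{s,1\}\min\{1,w\}$ gives

$$\int_A\min\{s,w\}\,dp\ge m\min\{s,1\}.\tag{3.9}$$

By (2.1), it follows that $\mathbf K_B\le\beta\mathbf I+(1-\beta)\widetilde{\mathbf K}_B$ on nonnegative functions. The binomial expansion shows that
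$$\sum_{n\ge0}\big(\beta\mathbf I+(1-\beta)\widetilde{\mathbf K}_B\big)^n=\frac1{1-\beta}\sum_{n\ge0}\widetilde{\mathbf K}_B^n.$$
Since $\tilde q=q/(1-\beta)$ on $B$, formula (2.2) yields $E[\tau(A)]\le E[\tilde\tau(*)]$.

The state $*$ has target mass $m/(1-\alpha)$. The acceptance probability from $*$ is $(\bar m+m)/(1-\beta)=\rho/(1-\beta)$. By part *i)*, $E[\tilde\tau(*)]=(1-\alpha)(1-\beta)/(m\rho)$, as required.

*The lower bound.* If $\delta=0$, the chain is i.i.d. and $E[\tau]=1/m=1/\Gamma$. So let $\delta>0$. Put $A_-=A\cap\{w\le1\}$ and $A_+=A\cap\{w>1\}$, and define $B_\pm$ in the same way. The pairs ($p$-mass, $q$-mass) of these sets have the form

$$A_-:(\xi+\alpha,\ \xi),\qquad A_+:(\xi',\ \xi'+\beta),\qquad B_-:(\eta+\bar\alpha,\ \eta),\qquad B_+:(\eta',\ \eta'+\bar\beta),\tag{3.10}$$

with $\xi+\xi'=m$ and $\eta+\eta'=\bar m$.

Merge each of $A_-$ and $A_+$ into one state, discarding it if it is null. This leaves $m,\alpha,\beta,\delta$ unchanged. It can only increase the function $a$, because
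$$\int_{A_\pm}\min\{s,w\}\,dp\le\min\{s\,p(A_\pm),\ q(A_\pm)\}.$$
By (2.1) and (2.2), merging can only decrease $E[\tau]$. It therefore suffices to treat the merged chain.

Let $w_-\le1\le w_+$ be the ratios of the two states, and let $\mu_\pm$ be their $\mu$-masses. For a discarded state, take ratio $1$ and $\mu$-mass $0$. By part *i)*,
$$\frac1{E[\tau]}=\mu_-+\mu_++\mu_-\mu_+\big(g(w_-,1)+g(1,w_+)\big).$$
From (3.1) and $a(1)=\rho$,
$$\mu_-\,g(w_-,1)\le\frac{p(A_-)(1-w_-)}\rho=\frac\alpha\rho,\qquad \mu_+\,g(1,w_+)\le\frac{p(A_+)(w_+-1)}\rho=\frac\beta\rho.$$
Therefore

$$\frac{\rho}{E[\tau]}\le(\rho+\beta)\mu_-+(\rho+\alpha)\mu_+.\tag{3.11}$$

Now $\mu_-=\int\min\{\xi,(\xi+\alpha)w\}\,dp$. Bounding the integrand by $\xi$ everywhere gives $\mu_-\le\xi=\xi(\rho+\alpha)+\bar\alpha\xi$. Bounding it by $(\xi+\alpha)w$ on $B_-$ and by $\xi$ elsewhere gives

$$\mu_-\le(\xi+\alpha)\eta+\xi(1-\eta-\bar\alpha)=\xi(\rho+\alpha)+\alpha\eta.\tag{3.12}$$

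Similarly, $\mu_+=\int\min\{\xi'+\beta,\xi'w\}\,dp\le\xi'=\xi'(\rho+\beta)+\bar\beta\xi'$. Bounding this integrand by $\xi'+\beta$ on $B_+$ and by $\xi'w$ elsewhere gives

$$\mu_+\le(\xi'+\beta)\eta'+\xi'(1-\eta'-\bar\beta)=\xi'(\rho+\beta)+\beta\eta'.\tag{3.13}$$

Inserting these four bounds in (3.11) shows that $\rho/E[\tau]\le\Lambda$. By Lemma 3.2, $\Lambda\le\rho\Gamma$, which completes the proof of *ii)*.

*iii)* If $\delta=0$, both bounds equal $1/m$ and are attained on two states. Let $\delta>0$. We describe each state by its pair ($p$-mass, $q$-mass).

*The upper bound.* Let $B$ consist of the states $(\bar m/2+\bar\alpha,\ \bar m/2)$ and $(\bar m/2,\ \bar m/2+\bar\beta)$. For $0<\varepsilon<m/2$, let $A$ consist of
$$(\alpha+\varepsilon,\ \varepsilon),\qquad(m-2\varepsilon,\ m-2\varepsilon),\qquad(\varepsilon,\ \beta+\varepsilon).$$
This chain has the prescribed parameters, and its comparison chain on $B\cup\{*\}$ does not depend on $\varepsilon$.

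As $\varepsilon\to0$, the left side of (3.9) tends to the right side for each $s\in(0,\infty)$. So the $2\times2$ matrix $\mathbf K_B$ tends to $\beta\mathbf I+(1-\beta)\widetilde{\mathbf K}_B$, whose row sums are less than $1$. By (2.2) and the continuity of matrix inversion, $E[\tau(A)]\to E[\tilde\tau(*)]$, which is the upper bound.

*The lower bound.* Take a feasible point of Lemma 3.2 that satisfies (3.5). Call it *regular* if $\xi,\xi'>0$, if $\eta>0$ whenever $\bar\alpha>0$, and if $\eta'>0$ whenever $\bar\beta>0$.

Given a regular point, form four states $A_-,A_+,B_-,B_+$ with the masses (3.10). Add a fifth state $(\zeta,\zeta)$, where $\zeta=\bar m-\eta-\eta'$, and discard any state $(0,0)$. All remaining masses are positive, and $A=\{A_-,A_+\}$ has the prescribed parameters.

Condition (3.5) says that the ratio of $B_-$ is at most $w_-$ and that the ratio of $B_+$ is at least $w_+$. Hence $a$ is affine on $[w_-,1]$ and on $[1,w_+]$, so (3.11) is an equality. The same ordering of the ratios makes (3.12) and (3.13) equalities. Thus $\rho/E[\tau(A)]=\Lambda$ at every regular point.

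For small $\varepsilon>0$, the point $(m/2,\ \varepsilon\bar\alpha,\ m/2,\ \varepsilon\bar\beta)$ is regular. All constraints are linear, so every point of the open segment joining it to the maximizer in Lemma 3.2 is regular too. By the continuity of $\Lambda$, the values of $E[\tau(A)]$ along this segment approach $1/\Gamma$. □

The theorem has the following simpler consequences.

**Corollary 3.4** *For every set $A$ as above, $E[\tau(A)]\ge1/\min\{p(A),q(A)\}$ and*
$$\frac{1-\delta}m\le E[\tau(A)]\le\frac1{m(1-\delta)}.\tag{3.14}$$
*Equality holds on the left if $\alpha=\beta=\delta$, and on the right if $\alpha=\beta=0$.*

*Proof:* Since $\alpha,\beta\le\delta$, the first entry in (1.3) is at most $m+\min\{\alpha,\beta\}=\min\{p(A),q(A)\}$, and the second is at most $m/\rho$. Together with $(1-\alpha)(1-\beta)\le1$, this proves the inequalities. If $\alpha=\beta=\delta$, the upper bound of Theorem 3.3 equals $\rho/m$. If $\alpha=\beta=0$, then $\Gamma=m\rho$. □

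On a finite space, the formula can be written in terms of the eigenvalues.

**Corollary 3.5** *Let $\Omega=\{1,\dots,N\}$ with $w_1\le\dots\le w_N$, and let $\lambda_i=\sum_{k\ge i}(q_k-w_ip_k)$. Then*
$$\frac1{E[\tau(A)]}=\sum_{k\ge1}\ \sum_{\substack{i_1<\dots<i_k\\ i_1,\dots,i_k\in A}}\ \prod_{j=1}^kp_{i_j}(1-\lambda_{i_j})\ \prod_{j=1}^{k-1}\ \sum_{l=i_j}^{i_{j+1}-1}\frac{w_{l+1}-w_l}{(1-\lambda_l)(1-\lambda_{l+1})}.$$
*For a single state $i$,*
$$\max\Big\{\frac1{\min\{p_i,q_i\}},\ \frac1{(1-\delta)\max\{p_i,q_i\}}\Big\}\le E[\tau(i)]\le\frac{1-|p_i-q_i|}{(1-\delta)\min\{p_i,q_i\}}.$$

*Proof:* We have $a(w_i)=1-\lambda_i$, and $a$ is affine on each interval $[w_l,w_{l+1}]$. The formula follows from Theorem 3.3 *i)* and the equality case of (3.1). For $A=\{i\}$ we have $m=\min\{p_i,q_i\}$ and $\{\alpha,\beta\}=\{0,|p_i-q_i|\}$, so the bounds follow from *ii)*. □

*Remarks:* 1) Corollary 3.5 contains the formula in (1.1) and sharpens both of its bounds. Merging a block of consecutive states leaves $\mathbf K_B$ unchanged, so the formula of [11] for such blocks is also recovered. The optimality in Theorem 3.3 *iii)* refers to the class of all sets. Further information about $A$, such as being a block, can give better bounds.

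2) For general sets, $m$ cannot be replaced by $\min\{p(A),q(A)\}$ in the upper bound. Fix any $\delta\in(0,1)$, take $\alpha=\beta=\delta$, and let $m\to0$. Then $E[\tau(A)]=\rho/m\to\infty$, although $p(A)$ and $q(A)$ both exceed $\delta$.

3) Fixed starting states are covered as well. By (3.2), $E_x[\tau(A)]=E[\tau(A)]\sum_{k\ge0}V_1^k\mathbf 1(w(x))$ for every $x\notin A$.

### 3.4 Example

Let $p=(0.4,0.3,0.2,0.1)$, $q=(0.1,0.2,0.3,0.4)$ and $A=\{1,3\}$. The ratios are $(1/4,\,2/3,\,3/2,\,4)$, so $A$ is not a block of consecutive states. The values of $a$ at these ratios are $(1/4,\,1/2,\,3/4,\,1)$. Hence $\mu(\{1\})=1/10$, $\mu(\{3\})=3/20$ and $g(w_1,w_3)=50/9$. Theorem 3.3 gives

$$\frac1{E[\tau(A)]}=\frac1{10}+\frac3{20}+\frac1{10}\cdot\frac3{20}\cdot\frac{50}9=\frac13.$$

As a check, the first-step equations have the solution $E_2[\tau(A)]=4$, $E_4[\tau(A)]=3$, and $1+0.2\cdot4+0.4\cdot3=3$. Here $(m,\alpha,\beta,\delta)=(0.3,\,0.3,\,0.1,\,0.4)$, and the bounds of the theorem read $8/3\le E[\tau(A)]\le7/2$.

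### 3.5 Tail Distribution

Proposition 3.1 determines the whole distribution of the f.h.t.

**Proposition 3.6** *For $0<z<1$,*
$$\frac1{1-E[z^{\tau(A)}]}=1+\sum_{k\ge1}\int_{A^k}g_z(0,w(x_1))\prod_{j=1}^{k-1}g_z\big(w(x_j),w(x_{j+1})\big)\,\mu_z(dx_1)\cdots\mu_z(dx_k).$$

*Proof:* Let $s\downarrow0$ in (3.2), using monotone convergence on the right. Then substitute $H_z(0+)=1/(1-z)$ and $H_z(\infty)=(1-E[z^\tau])/(1-z)$. □

We next compare this distribution with the geometric distribution of the same mean. Let $r(s)=\int_A(w-s)^+\,dp$, the probability that a proposal made at level $s$ lies in $A$ and is rejected. Put
$$\kappa(A)=\int\frac{r(w)}{r(w)+a(w)}\,dp.$$
The proof below compares the tail $u_n$ with its stationary-excess tail $v_n$. This is a known route to exponential and geometric approximation; see Brown [3] and Peköz, Röllin and Ross [13]. The ingredient specific to the IMS is Proposition 2.2.

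**Theorem 3.7** *For every measurable $A$ with $0<p(A)<1$,*
$$\sup_{n\ge0}\Big|P(\tau(A)>n)-\Big(1-\frac1{E[\tau(A)]}\Big)^n\Big|\le\kappa(A)\le R\le2\delta-\delta^2.$$
*The first two inequalities are equalities when $\Omega=\{1,2\}$, $A=\{2\}$ and $q_2>p_2$.*

*Proof:* Suppose that $X^*$ makes its first acceptance before it has rejected any proposal in $A$. By Lemma 2.1, the chain started from $q$ accepts the same proposal, and the two chains agree from then on. No earlier proposal lay in $A$, so $\sigma_{w(X_0^*)}=\tau$. Given $w(X_0^*)=s$, this scenario fails with probability $r(s)/(r(s)+a(s))$. Hence

$$u_n^*-u_n\le\kappa(A).\tag{3.15}$$

By Proposition 2.2, the numbers $e_n=v_n-u_n$ therefore lie in $[0,\kappa(A)]$. With $d=1/E[\tau]$, we have $v_0=1$ and
$$v_{n+1}=v_n-d\,u_n=(1-d)v_n+d\,e_n.$$
By induction, $v_n-(1-d)^n\in[0,\kappa(A)]$. Subtracting $e_n$ proves the first inequality.

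Since $r\le1-a$, we have $r/(r+a)\le1-a$, and so $\kappa(A)\le R$. Also,
$$1-R=\iint\min\{w(x),w(y)\}\,p(dx)\,p(dy)\ge\Big(\int\min\{1,w\}\,dp\Big)^2=(1-\delta)^2.$$

In the two-state case, $E[\tau]=1/p_2$, so the difference at $n=1$ is $q_2-p_2$. This equals $R=1-q_1-p_2$. □

For rare sets the error vanishes, however poor the proposal is.

**Corollary 3.8** *Fix $p$ and $q$, and let $0<q(A_k)\to0$. Then $\mu(A_k)E[\tau(A_k)]\to1$, and $\mu(A_k)\tau(A_k)$ converges in distribution to the exponential law with mean $1$.*

*Proof:* Since $r\le q(A_k)$ and $a>0$, dominated convergence gives $\kappa(A_k)\to0$. Put $\theta_k=1/E[\tau(A_k)]$. By Corollary 3.4, $\theta_k\le q(A_k)\to0$. Theorem 3.7 then shows that $\theta_k\tau(A_k)$ has the exponential limit.

It remains to show that $\mu(A_k)/\theta_k\to1$. This ratio is at most $1$ by Proposition 2.2. In the other direction, the union bound, (3.15) and Theorem 3.7 give
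$$n\,\mu(A_k)\ge1-u_n^*\ge1-(1-\theta_k)^n-2\kappa(A_k).$$
Taking $n=\lceil t/\theta_k\rceil$ for a fixed $t>0$, we obtain $\liminf_k\mu(A_k)/\theta_k\ge(1-e^{-t})/t$. Now let $t\downarrow0$. □

## 4 Conclusion

The mean and the generating function of the f.h.t of the IMS are explicit for every set, on a general state space and without a spectral gap. The local quantity that controls the mean is the overlap $m$ of the target and the proposal on the set, and Theorem 3.3 gives the best bounds that $m$, $p(A)$, $q(A)$ and $\|p-q\|_{TV}$ allow. Our geometric approximation has an additive error, so it does not describe the far tail. The arguments also rely on the ordering of the states by their ratios, and we do not know how far they extend to state-dependent proposals.
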